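\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\verk}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hspace*{2mm}\rule{2.5mm}{2.5mm}}

\title{An elementary approach to the limit null distribution of a goodness-of-fit statistic for spherical and hyperspherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner, Henze and Meintanis showed that their characteristic function statistic converges under the null hypothesis to the squared norm of a Gaussian element of a Hilbert space, however the two sample sizes grow. We give a short, self-contained proof. A one-dimensional Taylor estimate, averaged over a Gaussian direction, bounds the difference of the two Laplace transforms directly. No central limit theorem, tightness argument, spectral decomposition or passage to subsequences is needed. The same estimate gives the limit of the bootstrap distribution, with no condition on the ratio of the sample sizes.
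\end{abstract}

\section{Introduction}\label{intro}

Let $X,X_1,X_2,\ldots$ and $Y,Y_1,Y_2,\ldots$ be two independent sequences of independent and identically distributed (i.i.d.) random vectors in $\RR^d$, with characteristic functions (CFs) $\varphi$ and $\psi$, and write
\[
\varphi_n(t)=\frac1n\sum_{j=1}^n \ee^{\ii t^\top X_j},\qquad
\psi_m(t)=\frac1m\sum_{j=1}^m \ee^{\ii t^\top Y_j},\qquad t\in\RR^d.
\]
Given a finite measure $\mu$ on a nonempty Borel set $M\subset\RR^d$, put
\begin{equation}\label{stat}
T_{n,m}=\frac{mn}{m+n}\int_M|\varphi_n(t)-\psi_m(t)|^2\,\mu(\dd t).
\end{equation}
Ebner, Henze and Meintanis \cite{EHM} use $T_{n,m}$ to test the fit of a model on the unit sphere: the $X_j$ are the data, and the $Y_j$ are simulated from the model. Their main result, Theorem~2.1 of \cite{EHM}, gives the limit law of $T_{n,m}$ if $\varphi=\psi$. Its proof applies the central limit theorem (CLT) in Hilbert spaces to each sample and combines the two limits along subsequences. The analytic work is thus done by the cited CLT. The aim of this paper is to show that most of that work can be avoided.

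We know of three established routes to results of this kind. The first is the usual proof of the Hilbert space CLT, which treats finitely many coordinates by the multivariate CLT, bounds the others uniformly in the sample size, and concludes by tightness or by a theorem on the interchange of limits; see \cite{Fer} for a recent concise instance. The second runs along similar lines after an eigenfunction expansion of the kernel of a degenerate $U$- or $V$-statistic; see \cite{Ser}, Section~5.5.2, \cite{Gre}, Theorem~12, and, for non-proportional sample sizes, \cite{WJS}. The third replaces the summands one by one with Gaussian elements and expands smooth functions of the norm; see \cite{KK} and \cite{GL}.

Our proof rests on the identity $\exp(-\|x\|^2/2)=\BE\exp(\ii N^\top x)$, where $N$ is a standard normal vector in $\RR^k$. It turns the Laplace transform of a squared norm into an average of CFs of \emph{real} sums. For such sums there is the Taylor estimate from Lyapunov's proof of the univariate CLT, and its average is bounded uniformly in $k$. Both ingredients are classical. The identity underlies Schoenberg's work \cite{Sch} and is known in physics as the Hubbard--Stratonovich transformation. Integrating a characteristic functional against Gaussian laws of growing dimension is a standard step in proving the Minlos--Sazonov theorem (see \cite{Kol}), and linearizations of squared norms are familiar from the work on rates of convergence surveyed in \cite{BGPR}. What we add is the observation that the two ingredients alone prove the theorem of \cite{EHM}. We have not seen this argument in the literature.

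Section~\ref{limits} contains the theorem and its complete proof. Section~\ref{boot}, which is not needed for that proof, carries the argument over to the bootstrap, and Section~\ref{conclude} closes with a few comments.

\section{Asymptotics}\label{limits}

As in \cite{EHM}, assume that $M=-M$ and that $\mu$ is invariant under $t\mapsto-t$. The further assumption of \cite{EHM} that $X$ and $Y$ take values in $M$ and have $\mu$-densities will not be needed. Let $\HH$ be the real separable Hilbert space $\mathrm{L}^2(M,\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\HH$. Write $F$ for the law of $X$, put $\CS(a)=\cos a+\sin a$, and define
\[
h(t,x)=\CS(t^\top x)-\BE\,\CS(t^\top X),\qquad
K(s,t)=\BE[h(s,X)h(t,X)],\qquad s,t\in M,\ x\in\RR^d.
\]
Since $|\CS|\le\sqrt2$, the random element $\xi=h(\cdot,X)$ of $\HH$ satisfies $\|\xi\|_\HH\le\kappa:=\sqrt{8\mu(M)}$. By Fubini's theorem, for each $u\in\HH$ the variable $\langle u,\xi\rangle$ has mean zero and variance
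\[
q(u)=\int_M\int_M K(s,t)u(s)u(t)\,\mu(\dd s)\mu(\dd t).
\]
A random element $W$ of $\HH$ is centred Gaussian with covariance kernel $K$ if $\langle u,W\rangle$ has the (possibly degenerate) law $\mathrm{N}(0,q(u))$ for each $u\in\HH$. Throughout, $N_1,N_2,\ldots$ are i.i.d.\ standard normal variables, so that $\BE|N_1|^3\le2$. Finite orthonormal bases are padded with zeros, and $n,m\to\infty$ refers to any sequence of pairs along which
\[
\varepsilon:=\min(m,n)^{-1/2}\to0.
\]

The only result on weak convergence used in the proof is the case $p=1$ of the continuity theorem for Laplace transforms (\cite{Kal}, Theorem~5.3):
\begin{itemize}
\item[(L)] If $R,R_1,R_2,\ldots$ are random vectors in $[0,\infty)^p$ and $\BE\,\ee^{-\alpha^\top R_\nu}\to\BE\,\ee^{-\alpha^\top R}$ for each $\alpha\in[0,\infty)^p$, then $R_\nu\verk R$.
\end{itemize}
This is elementary. After the substitution $x\mapsto\ee^{-x}$ in each coordinate, integer vectors $\alpha$ give convergence of all moments on $[0,1]^p$, and the Weierstrass approximation theorem applies.

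\begin{thm}[\cite{EHM}, Theorem 2.1]\label{thm1}
There is a centred Gaussian random element $W$ of $\HH$ with covariance kernel $K(s,t)=\mathrm{Cov}(\CS(s^\top X),\CS(t^\top X))$. If $\varphi=\psi$, then
\[
T_{n,m}\verk\|W\|_\HH^2\qquad\text{as } n,m\to\infty.
\]
\end{thm}

\noindent{\sc Proof.}
\emph{Step 1: the element $W$.} We use the usual series construction. Let $(f_\ell)$ be an orthonormal basis of $\mathrm{L}^2(F)$, and put $w_\ell(t)=\BE[h(t,X)f_\ell(X)]$. Parseval's identity gives
\[
\sum_\ell w_\ell(s)w_\ell(t)=K(s,t),\qquad
\sum_\ell\langle u,w_\ell\rangle^2=q(u),\qquad
\sum_\ell\|w_\ell\|_\HH^2=\BE\|\xi\|_\HH^2<\infty.
\]
Hence $W=\sum_\ell N_\ell w_\ell$ converges in mean square, both in $\HH$ and at each $t\in M$. We have $\BE[W(s)W(t)]=K(s,t)$, and $\langle u,W\rangle=\sum_\ell N_\ell\langle u,w_\ell\rangle$ has the law $\mathrm{N}(0,q(u))$.

\smallskip
\emph{Step 2: a single sum.} Denote $X_1,\ldots,X_n,Y_1,\ldots,Y_m$ by $Z_1,\ldots,Z_{n+m}$. Since $\varphi=\psi$, these are i.i.d.\ with law $F$. Let $r=\sqrt{mn/(m+n)}$, and put $c_j=r/n$ for $j\le n$ and $c_j=-r/m$ for $j>n$. Then
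\[
\sum_jc_j=0,\qquad\sum_jc_j^2=1,\qquad\max_j|c_j|\le\varepsilon.
\]
The real part of $r(\varphi_n(t)-\psi_m(t))=\sum_jc_j\ee^{\ii t^\top Z_j}$ is even in $t$ and the imaginary part is odd, so the two are orthogonal in $\HH$. Therefore
\begin{equation}\label{sum}
T_{n,m}=\|W_{n,m}\|_\HH^2,\qquad\text{where}\quad
W_{n,m}(t)=\sum_jc_j\CS(t^\top Z_j)=\sum_jc_jh(t,Z_j).
\end{equation}

\emph{Step 3: a fixed direction.} Fix $u\in\HH$, and put $\eta=\langle u,\xi\rangle$ and $\zeta=\langle u,W\rangle$. By \eqref{sum} and $\sum_jc_j^2=1$,
\[
\BE\,\ee^{\ii\langle u,W_{n,m}\rangle}=\prod_j\BE\,\ee^{\ii c_j\eta},\qquad
\BE\,\ee^{\ii\langle u,W\rangle}=\ee^{-q(u)/2}=\prod_j\BE\,\ee^{\ii c_j\zeta}.
\]
The first two moments of $\eta$ and $\zeta$ agree, and $\BE|\zeta|^3\le2q(u)^{3/2}\le2\BE|\eta|^3$. In view of $|\ee^{\ii a}-1-\ii a+a^2/2|\le|a|^3/6$, the $j$th factors thus differ by at most $|c_j|^3\BE|\eta|^3/2$. All factors lie in the unit disc and $\sum_j|c_j|^3\le\varepsilon$, so
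\begin{equation}\label{fixed}
\big|\BE\,\ee^{\ii\langle u,W_{n,m}\rangle}-\BE\,\ee^{\ii\langle u,W\rangle}\big|
\le\frac{\varepsilon}{2}\,\BE|\langle u,\xi\rangle|^3,\qquad u\in\HH.
\end{equation}

\emph{Step 4: a Gaussian direction.} Let $(e_\ell)$ be an orthonormal basis of $\HH$, let $\lambda>0$, and put $G_k=\lambda(N_1e_1+\cdots+N_ke_k)$. For fixed $x\in\HH$, the variable $\langle G_k,x\rangle$ is centred normal, and its variance increases to $\lambda^2\|x\|_\HH^2$ as $k\to\infty$. Hence
\begin{equation}\label{gauss}
\lim_{k\to\infty}\BE\,\ee^{\ii\langle G_k,x\rangle}=\ee^{-\lambda^2\|x\|_\HH^2/2},\qquad
\BE|\langle G_k,x\rangle|^3\le2\lambda^3\|x\|_\HH^3.
\end{equation}
Integrate \eqref{fixed} over $u$ with respect to the law of $G_k$, and let $k\to\infty$ with $n$ and $m$ fixed. Fubini's theorem, \eqref{gauss} and bounded convergence give
\begin{equation}\label{main}
\big|\BE\,\ee^{-\lambda^2T_{n,m}/2}-\BE\,\ee^{-\lambda^2\|W\|_\HH^2/2}\big|
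\le\varepsilon\lambda^3\,\BE\|\xi\|_\HH^3\le\frac{\lambda^3\kappa^3}{\sqrt{\min(m,n)}}.
\end{equation}
Since $\lambda>0$ was arbitrary, (L) completes the proof.\proofend

\begin{rem}\rm
Steps 1 and 2 only construct the limit and rewrite the statistic, and Step 3 is the estimate by which one proves the CLT on the real line. The proof of \cite{EHM} needs counterparts of all three, two of them inside the cited CLT. The saving lies in Step 4. Together with (L), it replaces L\'evy's continuity theorem, the Cram\'er--Wold device, the uniform bound on the remaining coordinates, the tightness or interchange-of-limits theorem, the joint convergence of the two samples, and the subsequence argument. No limits have to be interchanged, because $k$ has disappeared before $n$ and $m$ move. Compared to the replacement method, no derivatives of functions on $\HH$, no Gaussian copies of the summands and no higher moments of $\|W\|_\HH$ occur.
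\end{rem}

\begin{rem}\rm
The results of \cite{EHM} under fixed alternatives, Theorems 2.2 and 2.3 there, need only univariate limit theorems. The identity \eqref{sum} holds for any data. Put $z(t)=\BE\,\CS(t^\top X)-\BE\,\CS(t^\top Y)$ and $\Delta=\|z\|_\HH^2$. By the strong law on the real line and Fubini's theorem, almost surely $W_{n,m}(t)/r\to z(t)$ for $\mu$-almost all $t$. Bounded convergence yields $T_{n,m}/r^2\to\Delta$ almost surely. Next, $S=W_{n,m}-rz$ satisfies $\BE\|S\|_\HH^2\le2\mu(M)$, and so the expansion used in \cite{EHM} reads
\[
r\big(T_{n,m}/r^2-\Delta\big)=2\langle z,S\rangle+\|S\|_\HH^2/r=2\langle z,S\rangle+o_\PP(1).
\]
Here $\langle z,S\rangle$ is a sum of independent centred real variables bounded by $\varepsilon\kappa\|z\|_\HH$. If $m/(m+n)\to\tau\in[0,1]$, Lindeberg's theorem gives the limit law $\mathrm{N}(0,4\tau q(z)+4(1-\tau)q_Y(z))$, where $q_Y$ is defined like $q$ with $Y$ in place of $X$.
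\end{rem}

\section{Resampling under a simple hypothesis}\label{boot}

The bootstrap of \cite{EHM} draws both samples from the pooled data, so the sampling law changes with $(n,m)$. Accordingly, let $\widetilde Z_1,\ldots,\widetilde Z_{n+m}$ be i.i.d.\ with some law $F_{n,m}$, and put
\[
\widetilde W_{n,m}(t)=\sum_jc_j\CS(t^\top\widetilde Z_j),\qquad t\in M.
\]
The next result is Theorem~3.2 of \cite{EHM}, whose limit is to be read as the Gaussian element with the stated covariance. There it is deduced from the Hilbert space CLT for triangular arrays of \cite{KMM}, under the additional assumption that $m/(m+n)$ converges.

\begin{thm}\label{thm2}
If $F_{n,m}\to F$ weakly as $n,m\to\infty$, then $\widetilde W_{n,m}\verk W$ in $\HH$, where $W$ is the element of Theorem~\ref{thm1}.
\end{thm}

\noindent{\sc Proof.}
Define $\widetilde\xi$, $\widetilde K$ and $\widetilde q$ like $\xi$, $K$ and $q$, with $F_{n,m}$ in place of $F$. Since $\CS$ is bounded and continuous, $D=\widetilde K-K$ is uniformly bounded and tends to zero pointwise. Thus
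\[
\delta^2:=\Big(\int_MD(t,t)\,\mu(\dd t)\Big)^2+2\int_M\int_MD(s,t)^2\,\mu(\dd s)\mu(\dd t)\to0,
\]
where we take $\delta\ge0$. Apply \eqref{fixed} to $F_{n,m}$, and use $|\ee^{-a}-\ee^{-b}|\le|a-b|$ for $a,b\ge0$. For all $u,v\in\HH$, this gives
\begin{equation}\label{fixed2}
\big|\BE\,\ee^{\ii\langle u,\widetilde W_{n,m}-v\rangle}-\BE\,\ee^{\ii\langle u,W-v\rangle}\big|
\le\frac\varepsilon2\,\BE|\langle u,\widetilde\xi\rangle|^3+\frac12|\widetilde q(u)-q(u)|.
\end{equation}
Put $D_{j\ell}=\iint D(s,t)e_j(s)e_\ell(t)\,\mu(\dd s)\mu(\dd t)$. Then $\widetilde q(G_k)-q(G_k)=\lambda^2\sum_{j,\ell\le k}D_{j\ell}N_jN_\ell$, and
\[
\BE\Big(\sum_{j,\ell\le k}D_{j\ell}N_jN_\ell\Big)^2
=\Big(\sum_{\ell\le k}D_{\ell\ell}\Big)^2+2\sum_{j,\ell\le k}D_{j\ell}^2\to\delta^2\qquad\text{as }k\to\infty.
\]
The limit follows from Parseval's identity, which for the first term says that $\sum_\ell D_{\ell\ell}=\BE\|\widetilde\xi\|_\HH^2-\BE\|\xi\|_\HH^2=\int D(t,t)\,\mu(\dd t)$. Treating \eqref{fixed2} as in Step 4, we obtain
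\begin{equation}\label{main2}
\big|\BE\,\ee^{-\lambda^2\|\widetilde W_{n,m}-v\|_\HH^2/2}-\BE\,\ee^{-\lambda^2\|W-v\|_\HH^2/2}\big|
\le\varepsilon\lambda^3\kappa^3+\lambda^2\delta/2\to0.
\end{equation}

It remains to pass from distances to weak convergence in $\HH$. This reduction to balls is classical; compare \cite{GL}. Let $v_1,\ldots,v_p\in\HH$, and let $\alpha_1,\ldots,\alpha_p\ge0$ have sum $a>0$. With $v=\sum_j\alpha_jv_j/a$, the difference $\sum_j\alpha_j\|x-v_j\|_\HH^2-a\|x-v\|_\HH^2$ does not depend on $x\in\HH$. Hence \eqref{main2} and (L) show that
\[
\big(\|\widetilde W_{n,m}-v_j\|_\HH^2\big)_{j\le p}\verk\big(\|W-v_j\|_\HH^2\big)_{j\le p}.
\]
Consequently, $\liminf\PP(\widetilde W_{n,m}\in O)\ge\PP(W\in O)$ whenever $O$ is a finite union of open balls. By separability, each open subset of $\HH$ is the union of an increasing sequence of such sets. The inequality therefore holds for all open $O$, and the portmanteau theorem finishes the proof.\proofend

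\begin{cor}
Suppose that $\varphi=\psi$. Let $T^*_{n,m}$ be the statistic \eqref{stat}, computed from $n+m$ draws with replacement from $X_1,\ldots,X_n,Y_1,\ldots,Y_m$. Almost surely, the conditional law of $T^*_{n,m}$ given the data converges weakly to the law of $\|W\|_\HH^2$ as $n,m\to\infty$.
\end{cor}

\noindent{\sc Proof.}
By the Glivenko--Cantelli theorem, the empirical laws of both samples converge weakly to $F$ almost surely. The same then holds for the pooled empirical law $F_{n,m}$, which is a mixture of the two. Given the data, $T^*_{n,m}$ has the law of $\|\widetilde W_{n,m}\|_\HH^2$ by \eqref{sum}, and Theorem~\ref{thm2} applies.\proofend

\section{Discussion}\label{conclude}

The limit null distribution of $T_{n,m}$ follows by integrating the one-dimensional inequality \eqref{fixed}. The essential point is to keep $\BE|\langle u,\xi\rangle|^3$ on its right-hand side and not to bound it by $\kappa^3\|u\|_\HH^3$. In infinite dimensions $\|G_k\|_\HH$ grows like $\sqrt k$, whereas the moments of $\langle G_k,x\rangle$ stay bounded. The resulting estimate \eqref{main} is explicit and uniform in $F$ and $d$. It concerns Laplace transforms only, and we claim no new rate; for the much deeper bounds on distribution functions, see \cite{BGPR}. The validity of the parametric bootstrap under a composite hypothesis, which \cite{EHM} leave open, is not addressed here.

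\end{document}
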